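\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Sparse recovery from quadratic equations:\\ the sharp low-degree threshold at a given incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-sparse unit vector of $\R^n$ whose largest entry is $\mu$ can be recovered efficiently from $\mu^{-2}k$ Gaussian quadratic equations, up to logarithmic factors. We determine how far this bound can be lowered by low-degree methods, down to the leading constant. Let $k=n^{\kappa+o(1)}$ and $\mu^{-2}=n^{\beta+o(1)}$, with $0<\beta<\kappa$ and $\kappa+\beta<1$. Set $m_*=\Psi\mu^{-2}k\log n$, where $\Psi=(\sqrt{1-\kappa+\beta}-\sqrt\beta)^2$ if $3\beta\le1-\kappa$ and $\Psi=(1-\kappa-\beta)/2$ otherwise. From $(1+\epsilon)m_*$ equations with vanishing noise, a polynomial time algorithm recovers any fixed such vector, up to sign and with vanishing error. From $m$ equations with $k\le m\le(1-\epsilon)m_*$, no polynomial estimator of degree $k^2/(m\log^8n)$ does asymptotically better than zero on an explicit family of instances with norm $1-o(1)$ and noise variance $\Theta(1/\log n)$. The same constant governs real sparse phase retrieval with noise added before squaring, where the lower bound holds up to degree $n^c$ for some $c>0$. The proof rests on a cluster expansion that stops at the coordinates which the largest entry already gives away.
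\end{abstract}

\section{Introduction}

The subject of this paper is the recovery of a $k$-sparse vector $x\in\R^n$ from the quadratic equations
\begin{equation}
b_i=\ip{A_i}{xx^\intercal}+\sigma\varepsilon_i,\qquad i=1,\dots,m,\tag{Q}\label{Q}
\end{equation}
and from their rank one counterpart, the phase retrieval equations
\begin{equation}
b_i=(\ip{a_i}{x}+\sigma\varepsilon_i)^2,\qquad i=1,\dots,m.\tag{P}\label{P}
\end{equation}
The $\varepsilon_i$ and all entries of the $A_i\in\R^{n\times n}$ and $a_i\in\R^n$ are independent standard Gaussians.

About $k\log n$ equations suffice statistically, whereas the known efficient methods need about $\min(k^2,n)$ in the worst case. The difficulty lies in finding a starting point~\cite{Sol}, and one large entry makes this easier. Let $\mu=\|x\|_\infty/\|x\|_2$ be the incoherence of $x$. Lee, Wu and Bresler~\cite{LWB} treated constant $\mu$ in~\eqref{Q}. For~\eqref{P}, Wu and Rebeschini~\cite{WR} and Cai, Li and You~\cite{CLY} reached $O(\mu^{-2}k\log n)$ equations. Cosse~\cite{Cos} gave the bound $\mu^{-2}k\vee\mu^{-4}$, up to logarithms, for both models. Since $\mu^{-2}\le k$, its first term always dominates. Later work exploits several large entries when they are present~\cite{XZW}, or optimizes the constants of diagonal screening~\cite{XE}.

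The available evidence of hardness concerns flat vectors, for which $\mu^{-2}=k$. It includes the overlap gap analysis of~\cite{Cos}, the reductions of~\cite{BB} and the low-degree testing bounds of~\cite{AV}. It does not say whether the tradeoff $\mu^{-2}k$ is the right one in between the two extremes. We show that for low-degree estimators it is, and that the transition is sharp. Section~\ref{s:up} describes the algorithms and Section~\ref{s:low} the matching lower bound.

Throughout, $\kappa$ and $\beta$ are fixed, $n\to\infty$, and
\begin{equation}
k=n^{\kappa+o(1)},\qquad \mu^{-2}=n^{\beta+o(1)},\qquad 0<\beta<\kappa,\qquad \kappa+\beta<1.\label{regime}
\end{equation}
This is the range in which $\mu^{-2}k$ lies polynomially between $k$ and $\min(k^2,n)$. We write $\|\cdot\|$ for the Euclidean norm, $\eta=1/\log n$ and $J=\{2,\dots,n\}$, and $Z$ is a standard Gaussian. We put $d=2$ in model~\eqref{Q} and $d=1$ in model~\eqref{P}. The letter $c$ denotes positive constants that depend only on the fixed parameters.

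\subsection{Incoherence and efficient recovery}\label{s:up}

We work with the class of instances
\[
\cC=\{(x,\sigma):\ \|x\|_0\le k,\ \ \|x\|_\infty=\mu,\ \ 1-2\eta\le\|x\|^2\le1,\ \ \sigma^2\le4\eta\},
\]
which contains the noiseless instances of unit norm. The threshold is
\begin{equation}
m_*=\Psi\,\mu^{-2}k\log n,\qquad
\Psi=\begin{cases}(\sqrt{1-\kappa+\beta}-\sqrt\beta)^2&\text{if }3\beta\le1-\kappa,\\[2pt] (1-\kappa-\beta)/2&\text{if }3\beta>1-\kappa.\end{cases}\label{mstar}
\end{equation}
A batch $I$ of equations gives an unbiased estimate of $xx^\intercal$, namely
\[
\hat M=\frac1{2|I|}\sum_{i\in I}b_i(A_i+A_i^\intercal)\ \text{ in \eqref{Q}},\qquad
\hat M=\frac1{2|I|}\sum_{i\in I}(b_i-1)(a_ia_i^\intercal-\mathrm{Id})\ \text{ in \eqref{P}}.
\]
The initialization of~\cite{Cos} reads the support from the column of $\hat M$ indexed by the largest entry. Much less is needed from that column. It is enough to extract a unit vector whose overlap with $x$ beats $\mu$ by a small power of $n$, because one more multiplication by $\hat M$ then reveals $x$. Such a vector may miss almost all of the support and consist mostly of false positives. The same effect occurs in higher criticism thresholding~\cite{DJ09}, and the two branches of $\Psi$ are analogous to those of the Ingster--Donoho--Jin boundary~\cite{Ing,DJ04}.

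Split the equations into four batches. Batches 1, 3 and 4 have size $\lfloor\eta m\rfloor$, and batch 2 holds the rest. Let $\hat M_1,\dots,\hat M_4$ be the corresponding matrices.
\begin{enumerate}
\item Let $j_*$ maximize $\hat M_1[j,j]$.
\item For $1\le p<n$, let $w_p$ equal $\sgn(\hat M_2[j,j_*])/\sqrt p$ at the $p$ indices $j\ne j_*$ with the largest $|\hat M_2[j,j_*]|$, and zero elsewhere.
\item Among the $w_p$, let $w$ maximize $w^\intercal\hat M_3w$.
\item Keep the $k$ entries of $\hat M_4w$ of largest magnitude, normalize, and call the result $\hat x$.
\end{enumerate}
The only parameter used is $k$.

\begin{proposition}\label{p:alg}
Assume~\eqref{regime}, fix $\epsilon>0$ and let $m=\lceil(1+\epsilon)m_*\rceil$. In both models and for each $(x,\sigma)\in\cC$, with probability $1-o(1)$ uniformly over $\cC$,
\begin{equation}
\min_\pm\big\|\hat x\pm x/\|x\|\big\|\le n^{-c}.\label{success}
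\end{equation}
\end{proposition}

The hardest instances have one peak and a flat tail. Let $\cF$ be the set of pairs $(x,\sigma)$ with
\begin{equation}
x=\mu e_1+\frac{\xi}{\sqrt k},\quad \xi\in\{0,\pm1\}^J,\quad (1-2\eta)k\le\|\xi\|_0\le(1-\eta)k,\quad \sigma^2=1-\|x\|^{2d}.\label{family}
\end{equation}
For large $n$ we have $\cF\subset\cC$, and $\eta/2\le\sigma^2\le4\eta$ on $\cF$. The location and value of the peak are known on $\cF$, so there is no sign ambiguity.

On $\cF$, the $k$ largest entries of the column capture a vanishing share of the energy when $m\le(1-\kappa-\epsilon)\mu^{-2}k\log n$ and $m\asymp m_*$ (see Section~\ref{s:init}). Steps 2--4 therefore save a factor $(1-\kappa)/\Psi$ over that rule. This factor is $4$ at $(\kappa,\beta)=(1/2,1/4)$, and it is unbounded as $\kappa+\beta\to1$. The algorithm also has a polynomial version.

\begin{proposition}\label{p:poly}
Under the assumptions of Proposition~\ref{p:alg}, there is a polynomial map $f$ of the data, of degree $O(\log^6n)$, with $\max_{\cF}\E\|f-x\|^2\to0$.
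\end{proposition}

Below $m_*$ one can still use the search over small supports developed for sparse PCA in~\cite{DKWB}. We record its cost for comparison with the lower bound.

\begin{proposition}\label{p:search}
Assume~\eqref{regime}, fix $\delta>0$ and let $n^{\kappa+\delta}\le m\le m_*$. In model~\eqref{Q}, an algorithm running in time $\exp(n^\delta k^2/m)$ achieves~\eqref{success} with probability $1-o(1)$ for each $(x,\sigma)\in\cC$.
\end{proposition}

These propositions are proved in Sections~\ref{s:alg} and~\ref{s:search}.

\subsection{Low-degree complexity barriers}\label{s:low}

We use the framework of Schramm and Wein~\cite{SchW}, in which degree $D$ stands for running time $\exp(\tilde O(D))$. That correspondence is a heuristic, and its scope is discussed in~\cite{Wein}. The bound on polynomials is unconditional.

\begin{definition}
An estimator $f$ with values in $\R^n$ has degree $D$ if each coordinate is a polynomial of total degree at most $D$ in the entries of the $A_i$ (or $a_i$). The coefficients may be arbitrary measurable functions of $b_1,\dots,b_m$.
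\end{definition}

\begin{theorem}\label{t:main}
Assume~\eqref{regime} and fix $\epsilon\in(0,1)$. There is $c>0$ such that the following holds for large $n$. Let $k\le m\le(1-\epsilon)m_*$, and let
\[
D\le\frac{k^2}{m\log^8n}\ \text{ in model \eqref{Q}},\qquad D\le n^c\ \text{ in model \eqref{P}}.
\]
Then for every estimator $f$ of degree $D$ there is $(x,\sigma)\in\cF$ with
\[
\E\|f-x\|^2\ge\|x\|^2-n^{-c}.
\]
\end{theorem}

With Proposition~\ref{p:poly}, this shows that the low-degree minimax risk on $\cF$ drops from $1-o(1)$ to $o(1)$ at $m_*$. In model~\eqref{Q}, the degree required jumps there from polylogarithmic to at least $(\mu^2k)^{1-o(1)}$. Below $m_*$ the degree bound matches the exponent in Proposition~\ref{p:search}, whose algorithm makes no use of the peak. The proof needs the small noise and the small freedom in $\|x\|$ allowed by~\eqref{family}. We claim no lower bound for exactly noiseless equations.

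The closest earlier result is the sharp threshold of Sohn and Wein~\cite{SoW} for the planted submatrix problem. We borrow their idea of a dual certificate indexed by connected clusters and supported on the event that the cluster is absent from the signal. Two features of our problem call for more. First, given the $b_i$, the sensing entries are correlated through $x$, and in~\eqref{P} they are not Gaussian. We handle this with a Mayer-type expansion of their generating function. Second, the peak gives each coordinate a likelihood ratio of polynomial size. Removing whole clusters would cost the second moment of that ratio, which loses the first branch of $\Psi$. We therefore stop each cluster at the coordinates where the ratio is too large, and leave those in the signal. A sharp low-degree \emph{testing} threshold for sparse linear regression was obtained in~\cite{FP}. Theorem~\ref{t:main} is proved in Section~\ref{s:proof}.

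\section{Proof of Propositions~\ref{p:alg} and~\ref{p:poly}}\label{s:alg}

In this section we intersect polynomially many events supplied by Lemma~\ref{l:hyper}, Gaussian tail bounds, and the Chernoff and Bernstein inequalities. Each fails with probability at most $\exp(-c\log^{10}n)$. All the estimates below thus hold together with probability at least $1-\exp(-\log^9n)$, and we do not repeat this.

For unit vectors $u,v$ independent of batch $l$, the quantity $u^\intercal\hat M_lv$ is a Gaussian polynomial of degree at most $4$ and variance $O(1/(\eta m))$. Hence
\begin{equation}
|u^\intercal\hat M_lv-\ip ux\ip vx|\le\Delta,\qquad\Delta=m^{-1/2}\log^{31}n.\label{Delta}
\end{equation}
Since $m=n^{\kappa+\beta+o(1)}$ and $\beta<\kappa$, we have $\Delta=o(\mu^2)$.

\subsection{Initialization}\label{s:init}

By~\eqref{Delta}, step 1 finds an index with $x_{j_*}^2\ge\mu^2-2\Delta$. Condition on batch 1. After relabelling and changing the sign of $x$, we may assume $j_*=1$ and $x_1=(1+o(1))\mu$. Let $x'$ be the restriction of $x$ to $J$, and let $v=x'/\|x'\|$. For $i$ in batch 2 and $j\in J$, put
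\begin{align*}
y_i&=b_i,& c_i[j]&=(A_i[1,j]+A_i[j,1])/\sqrt2&&\text{in \eqref{Q}},\\
y_i&=(b_i-1)a_i[1],& c_i[j]&=a_i[j]&&\text{in \eqref{P}}.
\end{align*}
The column used in step 2 is a positive multiple of $h=\sum_iy_ic_i/\|y\|$. The vector $c_i$ is standard Gaussian, and its component orthogonal to $v$ is independent of $(y_i,\ip{c_i}v)$. So, for a standard Gaussian vector $g$,
\begin{equation}
h=\gamma x'+g-\ip gv v,\qquad\gamma=\frac{\sum_iy_i\ip{c_i}v}{\|x'\|\,\|y\|}.\label{scores}
\end{equation}
In~\eqref{Q} we have $\E y_i\ip{c_i}v=\sqrt2x_1\|x'\|$ and $\E y_i^2=1+o(1)$. In~\eqref{P} these moments are $2x_1\|x'\|$ and $2+o(1)$. By Lemma~\ref{l:hyper}, the numerator of $\gamma$ and $\|y\|^2$ have relative fluctuations at most $k^{-1/2}n^{o(1)}$. In both models, therefore,
\begin{equation}
\gamma^2=(2+o(1))m\mu^2,\qquad\|g\|_\infty\le\log^5n,\qquad\|h-\gamma x'-g\|_\infty\le1.\label{gamma}
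\end{equation}

Choose $\delta>0$ and $r$ with $\Psi<r<(1-\delta)(1+\epsilon)\Psi$. The set $\mathcal L=\{j\in J:x_j^2\ge(1-\delta)/k\}$ carries energy at least $\delta-o(1)$, and $\gamma|x_j|\ge\sqrt{2r\log n}$ on $\mathcal L$. Let $\vartheta=1-\kappa+\beta$ if $3\beta\le1-\kappa$, and $\vartheta=4\Psi$ otherwise. Then $0<\vartheta<1$. Define
\[
T=\sqrt{2\vartheta\log n},\qquad\chi=\kappa-(\sqrt\vartheta-\sqrt r)_+^2,\qquad\chi'=\min(\chi,\,2\chi-1+\vartheta).
\]
We claim that
\begin{equation}
\chi'>\kappa-\beta.\label{gain}
\end{equation}
On the first branch, $(\sqrt\vartheta-\sqrt r)_+^2<\beta$ and $1-\vartheta=\kappa-\beta$, which gives~\eqref{gain}. On the second, $(\sqrt\vartheta-\sqrt r)_+^2<\Psi<\beta$. Hence $\chi>\kappa-\beta$ and $2\chi-1+\vartheta>2\kappa-1+2\Psi=\kappa-\beta$.

\begin{lemma}\label{l:overlap}
Some $p$ satisfies $\ip{w_p}x^2\ge n^{\chi'-\kappa-o(1)}$.
\end{lemma}
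\begin{proof}
Suppose first that the entries of $x'$ of magnitude at least $k^{-1/2}\log^6n$ carry energy at least $\delta/2$. By Lemma~\ref{l:level}, there are $a\ge k^{-1/2}\log^6n$ and $\ell$ entries of magnitude at least $a$, with $\ell a^2\ge\delta/(2\log(ek))$. By~\eqref{gamma}, $\|h-\gamma x'\|_\infty\le\gamma a/4$. Thus at least $\ell$ indices have $|h_j|>\gamma a/2$. Every such index has $|x_j|\ge a/4$ and $\sgn h_j=\sgn x_j$. The corresponding $w_p$ has squared overlap at least $\ell a^2/16=n^{-o(1)}$, which suffices because $\chi'\le\kappa$.

Otherwise $|\mathcal L|\ge n^{\kappa-o(1)}$. Let $s_j=\sgn(h_j)\1\{|h_j|>T\}$, and let $P$ count the indices with $s_j\ne0$ and $\gamma|x_j|>1$. Every $j\in\mathcal L$ with $\sgn(x_j)g_j>T+1-\sqrt{2r\log n}$ is counted, so $P\ge n^{\chi-o(1)}$. Any other index with $s_j\neq0$ has $|g_j|>T-2$. Hence $\|s\|^2\le P+n^{1-\vartheta+o(1)}$.

If $s_jx_j<0$, then $|g_j|>T-1$ and $\gamma|x_j|\le\log^5n$. At most $n^{(\kappa-\vartheta)_++o(1)}$ indices of the support are of this kind, and $(\kappa-\vartheta)_+<\chi$. Consequently $\gamma\ip sx\ge P/2$, and
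\[
\frac{\ip sx^2}{\|s\|^2}\ge\frac{P^2}{4\gamma^2(P+n^{1-\vartheta+o(1)})}\ge n^{\chi'-\kappa-o(1)}.
\]
The vector $s/\|s\|$ is one of the $w_p$.
\end{proof}

Equations~\eqref{scores} and~\eqref{gamma} hold for any $m\asymp m_*$, and they justify the comparison made in Section~\ref{s:up}. Suppose $m\le r_1\mu^{-2}k\log n$ with $r_1<r_2<1-\kappa$. On $\cF$, more than $k$ scores off the support exceed $\sqrt{2r_2\log n}$ in magnitude, while only $o(k)$ scores on the support do.

\subsection{Selection and thresholding}\label{s:finish}

By~\eqref{Delta}, step 3 loses at most $2\Delta=o(\mu^2)$ in squared overlap. Lemma~\ref{l:overlap} and~\eqref{gain} then give
\begin{equation}
\ip wx^2\ge n^{c}\,k/m.\label{warm}
\end{equation}
Apply~\eqref{Delta} to batch 4. The vector $u=\hat M_4w/\ip wx$ satisfies $\|u-x\|_\infty\le\Delta'$, where $\Delta'=k^{-1/2}n^{-c/2+o(1)}$. If step 4 discards an index $j$ of the support, then it keeps an index outside the support. In that case $|u_j|\le\Delta'$ and $|x_j|\le2\Delta'$. The thresholded vector is therefore within $\sqrt{5k}\,\Delta'$ of $x$. Normalizing proves Proposition~\ref{p:alg}.\qed

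\subsection{A polynomial version}

Let $(x,\sigma)\in\cF$ and take $j_*=1$. The value of $\E y_i^2$ is the same throughout $\cF$. We may thus redefine $h=\sum_iy_ic_i/(\E\|y\|^2)^{1/2}$, which is a polynomial in the data. The argument leading to~\eqref{gamma} gives
\begin{equation}
\|h-\tilde h\|_\infty\le k^{-1/2}n^{o(1)},\qquad\tilde h=\theta_0\xi+g.\label{htilde}
\end{equation}
Here $\theta_0$ does not depend on the instance, and $\theta_0^2=(2+o(1))(1+\epsilon)\Psi\log n\ge2r\log n$.

Let $B_0=2\log^5n$. Lemma~\ref{l:sign} gives an odd polynomial $S$ of degree $O(\log^6n)$ that is bounded by $1$ on $[-2B_0,2B_0]$ and within $n^{-10}$ of $\sgn u$ for $1\le|u|\le2B_0$. The polynomial $\varphi(u)=(S(u-T)+S(u+T))/2$ is odd, and
\[
-n^{-10}\le\varphi\le1\text{ on }[0,B_0],\qquad|\varphi|\le n^{-10}\text{ on }[0,T-1],\qquad\varphi\ge\tfrac12\text{ on }[T+1,B_0].
\]
Put $\bar\varphi=\E[\varphi(\theta_0+Z)\1\{|Z|\le\log^5n\}]$. Gaussian tail estimates give $k\bar\varphi\ge n^{\chi-o(1)}$ and $\mathbb P(|\theta_0+Z|>T-2)\le n^{o(1)}\bar\varphi$. Bernstein's inequality then yields $\sum_j\xi_j\varphi(\tilde h_j)=(1+o(1))k\bar\varphi$.

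At most $n^{o(1)}k\bar\varphi$ indices of the support have $|\tilde h_j|>T-2$. Markov's inequality for derivatives gives $|\varphi'|\le n^{o(1)}$ on $[-B_0,B_0]$. So replacing $\tilde h$ by $h$ changes each of these terms by at most $k^{-1/2}n^{o(1)}$, and each remaining term by at most $2n^{-10}$. With $\varphi$ applied entrywise on $J$, we obtain
\[
\ip{\varphi(h)}x=(1+o(1))\sqrt k\,\bar\varphi,\qquad\|\varphi(h)\|^2\le n^{o(1)}(k\bar\varphi+n^{1-\vartheta}).
\]
In particular $\Delta^2\|\varphi(h)\|^2/\bar\varphi^2\le n^{\kappa-\beta-\chi'+o(1)}$. By~\eqref{Delta} and~\eqref{gain}, the vector $u=\hat M_4\varphi(h)/\bar\varphi$ satisfies $u_j=(1+o(1))\xi_j+O(n^{-c})$ uniformly on $J$.

Fix an odd integer $\ell>1/c$, and set $f_1=\mu$ and $f_j=u_j^\ell/\sqrt k$. Then $\|f-x\|=o(1)$ outside an event of probability $\exp(-\log^9n)$. As a polynomial in the underlying Gaussians, $f$ has degree $O(\log^6n)$ and coefficients of size $\exp(O(\log^7n))$. Hence $\E\|f\|^4\le\exp(O(\log^7n))$, and by Cauchy--Schwarz the exceptional event contributes $o(1)$. This proves Proposition~\ref{p:poly}.\qed

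\section{Proof of Proposition~\ref{p:search}}\label{s:search}

Let $p=\lceil n^{\delta/2}k^2/m\rceil$, so that $p\le k$ for large $n$. Run steps 3 and 4, taking as candidates all normalized vectors of $\{0,\pm1\}^n$ with between $1$ and $p$ nonzero entries. There are at most $(2n+1)^p$ of them, which gives the running time.

The $p$ largest entries of $x$ carry energy at least $p/(2k)$. By Lemma~\ref{l:level}, some candidate has squared overlap at least $p/(2k\log(ek))$. Each $w^\intercal\hat M_3w$ is an average of independent variables of bounded subexponential norm. By Bernstein's inequality~\cite[Theorem 2.8.1]{Ver} and a union bound, with probability $1-o(1)$ all of them are within
\[
O\big(\sqrt{p\log n/(\eta m)}\big)\le n^{-\delta/4+o(1)}\,p/k
\]
of their means. The selected vector thus has squared overlap at least $n^{-o(1)}p/k$, which gives~\eqref{warm}. The rest of Section~\ref{s:finish} applies unchanged.\qed

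\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

The notation of Sections~\ref{s:alg} and~\ref{s:search} is no longer in force. We may assume $D\ge1$. Let
\[
N=n-1,\qquad K=\lfloor(1-\eta)k\rfloor,\qquad\rho=K/(N-K).
\]
We write $\E_s$ for expectation when $\xi$ is uniform among the vectors of $\{0,\pm1\}^J$ with $s$ nonzero entries. Taking $c<\kappa$, we have $D=o(\eta^2k)$ in both models. In particular, the sizes $s=K-r$ with $0\le r\le2D+1$ all give instances of $\cF$.

Let $\omega$ consist of the $b_i$ together with the entries $A_i[1,1]$, or $a_i[1]$. The choice of $\sigma$ in~\eqref{family} makes the law of $\omega$ the same for all $\xi$. The main estimate is the following.

\begin{proposition}\label{p:cert}
Under the assumptions of Theorem~\ref{t:main}, there is a set of values of $\omega$, of probability at least $1-n^{-\kappa/2}$, on which every $f$ of degree $D$ satisfies
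\[
\frac1{\sqrt k}\,\E_K[\ip f\xi\mid\omega]\le\mu\sum_{r=0}^{2D+1}2^{-r}\,\E_{K-r}\big[\|f\|^2\mid\omega\big]^{1/2}.
\]
\end{proposition}

The theorem follows quickly. If the risk of $f$ exceeds $1$ somewhere on $\cF$, there is nothing to prove. Otherwise $\E\|f\|^2\le4$ on all of $\cF$. Average Proposition~\ref{p:cert} over $\omega$, and use Cauchy--Schwarz for the first coordinate and for the exceptional values of $\omega$. This gives $\E_K\ip fx\le2(3\mu+n^{-\kappa/4})$. Therefore
\[
\E_K\big[\|f-x\|^2-\|x\|^2\big]\ge-4(3\mu+n^{-\kappa/4})\ge-n^{-c}.
\]
The rest of this section proves Proposition~\ref{p:cert}.

\subsection{Conditioning on the measurements}

Let $\cE=[n]^d\setminus\{(1,\dots,1)\}$, and let $W_i\in\R^\cE$ be the sensing entries of equation $i$ that are not in $\omega$. Put
\[
\nu=(1-\mu^{2d})^{-1/2},\qquad X=X(\xi)=\nu\,x^{\otimes d}|_\cE,\qquad z_i=\ip{W_i}X+\nu\sigma\varepsilon_i.
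\]
By~\eqref{family}, $\|X\|^2+\nu^2\sigma^2=1$. So $z_i$ is standard Gaussian and $\|X\|^2\le1-\eta/2$. Moreover $b_i=\mu^2A_i[1,1]+z_i/\nu$ in~\eqref{Q}, and $b_i=(\mu a_i[1]+z_i/\nu)^2$ in~\eqref{P}. The joint law of $(\omega,z)$ therefore does not depend on $\xi$. Given $(\xi,\omega,z)$, the $W_i$ are independent with
\begin{equation}
W_i\sim\mathcal N(z_iX,\ \mathrm{Id}-XX^\intercal).\label{cond}
\end{equation}
Given $\omega$, the $z_i$ are independent. Each is deterministic in~\eqref{Q} and takes two values in~\eqref{P}. Define coefficients $c_{i,l}$ by
\[
\log\E[e^{sz_i}\mid\omega]-\frac{s^2}2=\sum_{l\ge1}c_{i,l}\frac{s^l}{l!}.
\]

Let $\cE_1\subset\cE$ consist of the indices $(1,j)$ and $(j,1)$ in~\eqref{Q}, and of all indices in~\eqref{P}. Let $M_\xi$ be the part of the conditional mean of $W$ that lies on $\cE_1$, so that $M_\xi[i,e]=c_{i,1}X_e\1\{e\in\cE_1\}$. It is linear in $\xi$:
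\[
M_\xi=\tau\sum_{j\in J}\xi_ju_j,\qquad\tau^2=\frac{d\nu^2\mu^{2d-2}}k\sum_ic_{i,1}^2.
\]
Here the $u_j$ are orthonormal and depend only on $\omega$, and $u_j$ is supported on the entries of $[m]\times\cE_1$ whose index contains $j$.

Call $\omega$ \emph{good} if the conditional law of every $z_i$ is supported in $[-\log n,\log n]$ and $\tau^2\le2(1+\eta)m\mu^2/k$.

\begin{lemma}
For large $n$, $\omega$ is good with probability at least $1-n^{-\kappa/2}$.
\end{lemma}
\begin{proof}
The first condition fails with probability $\exp(-\Omega(\log^2n))$. For the second, we check that the i.i.d.\ variables $d\nu^2\mu^{2d-4}c_{i,1}^2$ have mean $2+O(\mu^2)$ and bounded variance. Chebyshev's inequality then bounds the failure probability by $O(1/(\eta^2m))$.

In~\eqref{Q} this is immediate from $c_{i,1}=z_i$. In~\eqref{P}, write $a=a_i[1]$ and $b=b_i$. Then
\[
c_{i,1}=\nu\big(\sqrt b\tanh(\nu^2\mu a\sqrt b)-\mu a\big).
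\]
Since $|\tanh u-u|\le|u|^3$, we get $c_{i,1}/\mu=a(b-1)+O(\mu^2)$ in $L^4$. The variable $b$ is the square of a standard Gaussian having correlation $\mu$ with $a$, so $\E a^2(b-1)^2=2+8\mu^2$.
\end{proof}

From now on a good $\omega$ is fixed, and all expectations are conditional on it. For fixed $\xi$, and $t\in\R^{[m]\times\cE}$ near zero, \eqref{cond} gives
\[
\E e^{\ip tW}=e^{\|t\|^2/2+\ip t{M_\xi}+\Lambda_\xi(t)},\qquad
\Lambda_\xi(t)=\sum_i\sum_{l\ge1}c_{i,l}\frac{\ip{t_i}X^l}{l!}-\ip t{M_\xi}.
\]
Let $G,G'$ be independent standard Gaussian arrays, and let $Y_\xi=M_\xi+\sqrt{1-2\eta}\,G+\sqrt{2\eta}\,G'$. Comparing Taylor coefficients in $t$ shows that, for every polynomial $g$,
\begin{equation}
\E g(W)=\E\big[(e^{\Lambda_\xi(\partial)}g)(Y_\xi)\big].\label{operator}
\end{equation}
Here $\partial$ is the vector of partial derivatives. Only finitely many terms of the series act nontrivially on $g$.

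\subsection{Hidden and exposed coordinates}

Define
\[
\theta=\frac{\tau}{\sqrt{1-2\eta}},\qquad h_j=\theta\xi_j+\ip{u_j}G,\qquad L(u)=\rho\,e^{\theta u-\theta^2/2},\qquad L_-=L\,\1\{L\le1\}.
\]
A coordinate $j\in\supp\xi$ is \emph{exposed} if $L(\xi_jh_j)>1$, and \emph{hidden} otherwise. Coordinates outside the support are neither. Let $q=\E\min(1,L(\theta+Z))$. Then
\begin{equation}
\mathbb P(L(\theta+Z)>1)\le q,\qquad\E L_-(Z)^2=\rho\,\E L_-(\theta+Z)\le\rho q.\label{quse}
\end{equation}
The constant $\Psi$ enters the lower bound only through the next estimate.

\begin{lemma}\label{l:q}
There is $c_0=c_0(\kappa,\beta,\epsilon)>0$ with $q\le n^{-\beta-c_0+o(1)}$.
\end{lemma}
\begin{proof}
Since $\omega$ is good, $\theta^2/2\le(1-\epsilon+o(1))\Psi\log n$. For $a\in(0,1]$ we therefore have
\[
q\le\E L(\theta+Z)^a=\rho^ae^{a(1+a)\theta^2/2}\le n^{-a(1-\kappa)+(1-\epsilon)a(1+a)\Psi+o(1)}.
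\]
Take $a=\sqrt{\beta/\Psi}$ on the first branch of~\eqref{mstar}, and $a=1$ on the second. In both cases $a\le1$ and $a(1+a)\Psi=a(1-\kappa)-\beta$. The claim holds with $c_0=\epsilon a(1+a)\Psi$.
\end{proof}

\subsection{Cluster expansion}

For a multi-index $\alpha$ on $[m]\times\cE$, let $\alpha_i$ be its restriction to equation $i$. Let $S(\alpha)\subset J$ be the set of coordinates other than $1$ that occur in the indices $e\in\cE$ used by $\alpha$. A \emph{bond} is a nonzero multi-index $\gamma$ supported on one equation, other than a single variable from $\cE_1$. Then
\[
\Lambda_\xi(t)=\sum_{\gamma\text{ bond}}\Lambda_\gamma(\xi)\,t^\gamma,\qquad
\Lambda_\gamma(\xi)=c_{i,|\gamma|}\,X^\gamma/\gamma!\quad\text{for $\gamma$ on equation }i.
\]
The coefficient $\Lambda_\gamma(\xi)$ depends only on $\xi$ restricted to $S(\gamma)$, and it vanishes unless $S(\gamma)\subset\supp\xi$. The formal series $e^{\Lambda_\xi(t)}$ is the sum, over finite multisets $\Gamma$ of bonds, of $\prod_\gamma(\Lambda_\gamma(\xi)t^\gamma)^{\Gamma_\gamma}/\Gamma_\gamma!$.

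For disjoint $V,R\subset J$ with $V\ne\emptyset$, let $C_{V,R}(\xi;t)$ be the part of this sum in which
\begin{itemize}
\item $S(\gamma)$ meets $V$ for every $\gamma\in\Gamma$;
\item the sets $S(\gamma)\cap V$ form a connected hypergraph on $V$;
\item the union of the sets $S(\gamma)\setminus V$ is $R$.
\end{itemize}
The empty multiset qualifies when $|V|=1$ and $R=\emptyset$. Fix $j\in J$. Call $(V,R)$ \emph{admissible} if $j\in V$ or if $(V,R)=(\emptyset,\{j\})$, and put $C_{\emptyset,\{j\}}=1$. Write $\xi\setminus V$ for $\xi$ with its entries in $V$ set to zero. For $j\in\supp\xi$,
\begin{equation}
e^{\Lambda_\xi(t)}=\sum_{(V,R)\text{ admissible}}\1\{V\text{ hidden},\ R\text{ exposed}\}\;C_{V,R}(\xi;t)\,e^{\Lambda_{\xi\setminus V}(t)}.\label{mayer}
\end{equation}
Indeed, if $j$ is exposed, only $(\emptyset,\{j\})$ contributes. If $j$ is hidden, sort the multisets $\Gamma$ by the component $V$ of $j$ in the hypergraph that $\Gamma$ induces on the hidden coordinates. The bonds meeting $V$ have all their other coordinates exposed, and they produce $C_{V,R}$. The bonds avoiding $V$ are unconstrained, and they produce $e^{\Lambda_{\xi\setminus V}}$.

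Insert~\eqref{mayer} into~\eqref{operator} with $g=f_j$. In the term $(V,R)$, with $r=|V|$, we now remove $V$ from the signal. Write the signal as $\xi'+\zeta$, where $\zeta\in\{\pm1\}^V$ and $\xi'$ vanishes on $V$. Its probability under $\E_K$, divided by that of $\xi'$ under $\E_{K-r}$, is
\[
2^{-r}\binom N{K-r}\Big/\binom NK=2^{-r}\rho^r\varrho_r,\qquad\text{where }0\le\varrho_r\le1.
\]
Passing from $\xi'$ to $\xi'+\zeta$ has the same effect on $(Y,h)$ as shifting $G$ by $\theta\sum_{a\in V}\zeta_au_a$. Under $\xi'$, the density of this shift is $\rho^{-r}\prod_{a\in V}L(\zeta_ah_a)$. Renaming $\xi'$ as $\xi$, we obtain
\begin{equation}
\E_K[\xi_jf_j(W)]=\sum_{(V,R)}\ \sum_{|\alpha|\le D}\E_{K-|V|}\Big[w_{V,R,\alpha}\,\big(e^{\Lambda_\xi(\partial)}\partial^\alpha f_j\big)(Y_\xi)\Big],\label{removed}
\end{equation}
where, with $[t^\alpha]$ denoting the coefficient of $t^\alpha$,
\[
w_{V,R,\alpha}=\varrho_r\,\1\{\xi_V=0,\ R\text{ exposed}\}\;2^{-r}\!\!\sum_{\zeta\in\{\pm1\}^V}\!(\xi+\zeta)_j\;[t^\alpha]C_{V,R}(\xi+\zeta;t)\prod_{a\in V}L_-(\zeta_ah_a).
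\]

Put $S_j(\alpha)=S(\alpha)\cup\{j\}$, a set of size at most $2D+1$. Call $\alpha$ \emph{connected} if the sets $S(\alpha_i)$ form a connected hypergraph on $S_j(\alpha)$. The weight $w_{V,R,\alpha}$ vanishes unless $\alpha$ is connected and $V\cup R=S_j(\alpha)$.

Let $\bar X$ be given by the formula for $X$ with every $\xi_a$ replaced by $1$, and set
\[
\bar c_\alpha=[t^\alpha]\exp\Big(\sum_{\gamma\text{ bond}}|c_{i,|\gamma|}|\,\bar X^\gamma t^\gamma/\gamma!\Big).
\]
Then $|[t^\alpha]C_{V,R}|\le\bar c_\alpha$. The $h_a$ are independent given $\xi$, and $\mathbb P(R\subset\supp\xi)\le\rho^{|R|}$. Jensen's inequality in $\zeta$ and~\eqref{quse} therefore give
\begin{equation}
\E_{K-r}\,w_{V,R,\alpha}^2\le\bar c_\alpha^2\,(\rho q)^{|S_j(\alpha)|}.\label{w2}
\end{equation}
Hidden and exposed coordinates thus cost the same factor $\rho q$.

\subsection{The dual certificate}

We next turn~\eqref{removed} into an expectation over the true data. The exposed coordinates are still in the signal, so their sensing entries are correlated with the others. The noise leaves enough room to split off an independent Gaussian part on a small random portion of the support.

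Given $\xi$, let $U$ be a uniform subset of $\supp\xi$ of size $\lfloor\eta^2k/8\rfloor$, independent of $G$. Let $\Pi$ be the coordinate projection onto the indices of $\cE$ that contain an element of $U\cup(J\setminus\supp\xi)$. Then $\|\Pi X\|^2\le d\nu^2|U|/k\le\eta^2/2$, so
\[
X^\intercal(\mathrm{Id}-(1-\eta)\Pi)^{-1}X\le\|X\|^2+\|\Pi X\|^2/\eta\le1.
\]
Hence $\Sigma=\mathrm{Id}-(1-\eta)\Pi-XX^\intercal$ is positive semidefinite. With further independent standard Gaussian arrays $H$ and $H'$, we can realize~\eqref{cond} as
\[
W_i=z_iX+\Pi\big(\sqrt{1-2\eta}\,G_i+\sqrt\eta\,H_i\big)+\Sigma^{1/2}H_i'.
\]

Fix $(\xi,U)$. Both $W$ and $Y_\xi$ are the sum of $\sqrt{1-2\eta}\,\Pi G$ and a remainder independent of $\Pi G$. The ratio of the generating functions of the two remainders is $e^{\Lambda_\xi}$. So~\eqref{operator} stays true when a bounded function of $\Pi G$ is inserted on both sides.

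If $\xi_V=0$ and $R\subset U$, then $w_{V,R,\alpha}$ is such a function, since it involves only the $h_a$ with $a\in V\cup R$. For a nonzero weight, all variables of $\alpha$ also lie in the range of $\Pi$. Gaussian integration by parts in $H$ now gives
\[
\E\big[w_{V,R,\alpha}(e^{\Lambda_\xi(\partial)}\partial^\alpha f_j)(Y_\xi)\big]
=\E\big[w_{V,R,\alpha}\,\partial^\alpha f_j(W)\big]
=\eta^{-|\alpha|/2}\,\E\big[w_{V,R,\alpha}\,\mathrm{He}_\alpha(H)f_j(W)\big].
\]
Here the $\mathrm{He}_\alpha$ are the Hermite polynomials, which are orthogonal with $\E\,\mathrm{He}_\alpha^2=\alpha!$.

Let $\pi_{r,R}$ be the probability that $R\subset U$, given a support of size $K-r$ that contains $R$. Since $|R|=o(\eta^2k)$, we have $\pi_{r,R}\ge(\eta^2/20)^{|R|}$. Multiply each term of~\eqref{removed} by $\1\{R\subset U\}/\pi_{r,R}$, which does not change its expectation. We arrive at the exact identity
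\begin{equation}
\E_K[\xi_jf_j(W)]=\sum_{r=0}^{2D+1}\E_{K-r}[\Phi_{r,j}\,f_j(W)],\label{dual}
\end{equation}
where
\[
\Phi_{r,j}=\sum_{|\alpha|\le D}\eta^{-|\alpha|/2}\,\mathrm{He}_\alpha(H)\sum_{(V,R):\,|V|=r}\frac{\1\{R\subset U\}}{\pi_{r,R}}\,w_{V,R,\alpha}.
\]
The array $H$ is independent of $(\xi,U,G)$, so distinct $\alpha$ give orthogonal terms. For a given $\alpha$, put $s=|S_j(\alpha)|$. The inner sum has at most $2^s$ nonzero terms, and it has none unless $r\le s$. By~\eqref{w2}, each has second moment at most $\bar c_\alpha^2(20\rho q/\eta^2)^s$. Setting $p=320\rho q/\eta^2$, we conclude that
\begin{equation}
\E_{K-r}\Phi_{r,j}^2\le4^{-r}\,\Xi,\qquad
\Xi=\sum_{\alpha\text{ connected},\ |\alpha|\le D}\eta^{-|\alpha|}\,\alpha!\,\bar c_\alpha^2\;p^{|S_j(\alpha)|}.\label{norm}
\end{equation}

\subsection{Counting connected terms}

The coefficient $\bar c_\alpha$ factors as $\prod_i\bar c_{\alpha_i}$. For $l=|\alpha_i|$,
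\[
\bar c_{\alpha_i}\le B_{i,l}\,\frac{\bar X^{\alpha_i}}{\alpha_i!},\qquad\text{where}\quad
\sum_{l\ge0}B_{i,l}\frac{s^l}{l!}=\exp\Big(\sum_{l\ge1}|c_{i,l}|\frac{s^l}{l!}\Big).
\]
We claim that, for $1\le l\le D$,
\begin{equation}
\frac{B_{i,l}^2}{l!}\le B^l,\qquad B=\begin{cases}e^3\log^2n&\text{in \eqref{Q}},\\ 16e^4D\log^2n&\text{in \eqref{P}}.\end{cases}\label{B}
\end{equation}
In~\eqref{Q}, the series is dominated by $\exp(s\log n+s^2/2)$. Evaluating at $s=\sqrt l/\log n$ gives $B_{i,l}\le l!\,l^{-l/2}(e^{3/2}\log n)^l$, and~\eqref{B} follows.

In~\eqref{P}, we have $|\E e^{sz_i}-1|\le e^{1/2}-1$ on the complex disc $|s|\le1/(2\log n)$. On that disc, $\log\E e^{sz_i}-s^2/2$ is analytic and bounded by $2$. Cauchy's estimate gives $|c_{i,l}|/l!\le2(2\log n)^l$. Evaluating at $s=1/(4\log n)$ yields $B_{i,l}\le e^2\,l!\,(4\log n)^l$, and~\eqref{B} follows from $l!\le D^l$.

By~\eqref{B}, equation $i$ contributes to~\eqref{norm} a factor of at most
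\[
(B/\eta)^l\,\frac{l!}{\alpha_i!}\,\bar X^{2\alpha_i}.
\]
The multinomial coefficient counts the sequences $(e_1,\dots,e_l)\in\cE^l$ with multiset $\alpha_i$. Concatenate such a sequence and delete the letters $1$. This produces a word over $J$ of some length $l'\ge l$, and each word arises from at most $3^{l'}$ sequences. Also $\bar X^{2\alpha_i}\le2^lk^{-l'}$. The length $l'=1$ arises only from a single variable of $\cE_1$, for which $\bar c_{\alpha_i}=0$. So $\Xi$ is at most the sum in the next lemma, with
\[
\lambda=\frac{6B}{\eta k},\qquad s_0=2D+1.
\]

\begin{lemma}\label{l:words}
Suppose $m\lambda\ge1$, $2m\lambda^2s_0\le1$ and $500Npm\lambda^2\le1$. Consider $m$-tuples of words over $J$, each empty or of length at least $2$. Let $S$ consist of $j$ and all the letters used. Require that $|S|\le s_0$ and that the letter sets of the words form a connected hypergraph on $S$. Then the sum of $p^{|S|}\lambda^{\text{total length}}$ over these tuples is at most $6p$.
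\end{lemma}
\begin{proof}
Fix $S$ with $|S|=s$, and note that $\lambda s\le1/2$. Give a word of length $l$ the weight $\lambda^l$. The allowed words over $S$ have total weight at most $1+2\lambda^2s^2$. Summing freely over up to $m$ words thus costs at most $\exp(2m\lambda^2s^2)\le e^s$.

For $g\ge1$, the words over $S$ that contain $g+1$ prescribed distinct letters have total weight at most
\[
\sum_{l>g}l(l-1)\cdots(l-g)\,\lambda^ls^{l-g-1}=\frac{(g+1)!\,\lambda^{g+1}}{(1-\lambda s)^{g+2}}.
\]
After multiplying by the $m$ possible positions of the word in the tuple, and using $m\lambda\ge1$, this is at most $g!\,(16m\lambda^2)^g$.

Explore a connected tuple from $j$. At each step, pick a word that contains a letter already reached, called its parent, together with $g\ge1$ new letters. This partitions $S\setminus\{j\}$ into groups, each with a parent and a word of its own. Interpret the factor $g!$ as the choice of an order on the group, and join the parent to its ordered group along a path. The result is a tree on $S$. The groups, parents and orders can be read from this tree, rooted at $j$, once we mark the letters that come first in their group. By Cayley's formula there are at most $s^{s-2}2^{s-1}$ possibilities.

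The tuples with letter set $S$ therefore have total weight at most $e^ss^{s-2}(32m\lambda^2)^{s-1}$. There are at most $N^{s-1}/(s-1)!$ choices of $S$, and $s^{s-2}\le e^{s-1}(s-1)!$. The whole sum is at most
\[
ep\sum_{s\ge1}(32e^2Npm\lambda^2)^{s-1}\le2ep\le6p.\qedhere
\]
\end{proof}

It remains to check the hypotheses. The first holds because $m\ge k$. In model~\eqref{Q} we have $\lambda=O(k^{-1}\log^3n)$. Using $N\rho\le2k$ and Lemma~\ref{l:q},
\[
m\lambda^2s_0=O\Big(\frac{mD\log^6n}{k^2}\Big)=o(1),\qquad Npm\lambda^2\le n^{o(1)}\,\frac{qm}k\le n^{-c_0+o(1)}.
\]
In model~\eqref{P}, $\lambda$ carries an extra factor $O(D)$. The two quantities are then at most $n^{3c-(\kappa-\beta)+o(1)}$ and $n^{2c-c_0+o(1)}$, and both vanish if $c$ is small enough.

Thus $\Xi\le6p$. By~\eqref{norm} and Lemma~\ref{l:q},
\[
\frac1k\sum_{j\in J}\E_{K-r}\Phi_{r,j}^2\le4^{-r}\,\frac{6Np}k\le4^{-r}n^{-\beta-c_0+o(1)}\le4^{-r}\mu^2.
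\]
Summing~\eqref{dual} over $j\in J$ and applying Cauchy--Schwarz proves Proposition~\ref{p:cert}, and with it Theorem~\ref{t:main}.\qed

\section{Auxiliary results}

\begin{lemma}[see Theorem 6.7 in~\cite{Jan}]\label{l:hyper}
There is an absolute constant $c>0$ with the following property. If $P$ is a polynomial of degree at most $6$ in independent standard Gaussians and $t\ge2$, then
\[
\mathbb P\big(|P-\E P|>t\sqrt{\operatorname{Var}P}\big)\le\exp(-ct^{1/3}).
\]
\end{lemma}

\begin{lemma}[see Lemma 25 in~\cite{GSLW}]\label{l:sign}
For $a,\delta\in(0,1/2)$ there is an odd real polynomial of degree $O(a^{-1}\log(1/\delta))$ that is bounded by $1$ on $[-2,2]$ and is within $\delta$ of $\sgn u$ for $a\le|u|\le2$.
\end{lemma}

\begin{lemma}\label{l:level}
If $a_1\ge\dots\ge a_p\ge0$, then $\max_{\ell\le p}\ell a_\ell^2\ge(a_1^2+\dots+a_p^2)/\log(ep)$.
\end{lemma}
\begin{proof}
Write $a_\ell^2=(\ell a_\ell^2)/\ell$ and use $\sum_{\ell\le p}1/\ell\le\log(ep)$.
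\end{proof}

\end{document}
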